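# Optimal Regret Exponents for Low-rank Multi-task Bayesian Optimization with Smooth Matérn Priors and Nondegenerate Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task Bayesian optimization shares observations among related black-box functions. We determine how much this can reduce regret when the task covariance has low rank. As in Dai, Song and Yue (2020), each of $n$ tasks is queried once in each of $T$ rounds. The input kernel is Matérn on $[0,1]^d$ with smoothness $\nu>2$, the task covariance has rank $m+1$ with known, uniformly drawn loadings, and $n$ is a power of $T$. We condition on an event of positive probability on which the optima are unique, interior and nondegenerate, and move nondegenerately with the task. For $1\le m\le d$, we prove a lower bound for all algorithms and an upper bound that matches it up to a factor $T^{\varepsilon}$. In this setting, sharing improves the single-task exponent exactly when $n$ grows polynomially faster than $T^{m/(4\nu-4)}$. The information-gain rate is polynomially loose whenever it grows polynomially. The optimal exponent is not monotone in the rank: for $5/2<\nu<d$, rank $d+1$ can be polynomially easier than rank $d$.

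**Keywords:** Bayesian Optimization, Multi-task Optimization, Regret Lower Bounds

## 1. Introduction

Design problems often come in families, such as one optical filter for each wavelength. Dai et al. (2020) model such a family by a Gaussian process with kernel $k_X\otimes k_T$ and query every task once per round. For their algorithm, MT-GP-UCB, they state a per-task regret bound of order $\sqrt{T\beta_T\gamma_T/n}$, where $\gamma_T$ is the joint information gain and $\beta_T$ is logarithmic. This rate promises the most when $k_T$ has low rank. Then $\gamma_T$ is comparable to the information gain of one function queried $nT$ times.

The question we study is how far this rate can be improved. For Matérn priors with $\nu>2$, random loadings of rank at most $d+1$, and nondegenerate interior optima, we find the optimal exponent. It is governed by the set that the optima of the tasks trace out in the input space. With rank $m+1\le d$, this set is an $m$-dimensional surface. Near-optimal queries say little about slopes across the surface, so the learner must pay to measure them. With rank $d+1$, the optima fill an open region, and exploiting one task explores for its neighbors. This benefit can outweigh the cost of learning one more latent function.

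## 2. Related Works

### 2.1 Gaussian Processes

We use the multi-task model of Bonilla et al. (2008) and three standard facts (van der Vaart and van Zanten, 2011; Kanagawa et al., 2018).

1. Sample paths of a Matérn-$\nu$ process on $[0,1]^d$ lie almost surely in the Hölder space $C^s$ for every $s<\nu$.
2. The reproducing kernel Hilbert space (RKHS) $H$ of this process is the Sobolev space $W_2^{\nu+d/2}$, with an equivalent norm. In particular, $H$ embeds in $C^s$ for $s<\nu$.
3. After observations at points $z_l$ with noise variance $\sigma^2$, the posterior standard deviation of a continuous linear functional $L$ on the RKHS is $\sup\{|L\phi|:\|\phi\|^2+\sigma^{-2}\sum_l\phi(z_l)^2\le1\}$. This follows from the Woodbury identity, and the points may be chosen adaptively.

### 2.2 Bayesian Optimization with Gaussian Processes

Srinivas et al. (2012) bound regret through the information gain. For $N$ queries of a Matérn process, the information gain is $N^{d/(2\nu+d)}$ up to logarithms (Vakili et al., 2021; Janz et al., 2026). The rate $\sqrt{T\gamma_T}$ is essentially unimprovable for worst-case RKHS functions (Scarlett et al., 2017; Ma and Scarlett, 2026). For one task drawn from a prior with $\nu>2$, the optimal rate is instead $\sqrt T$ up to logarithms (Scarlett, 2018; Iwazaki, 2025; Zheng, 2026).

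Our lower bound builds on the principle that queries near an optimum are uninformative (Broder and Rusmevichientong, 2012). Scarlett (2018) applies this principle by translating a sample path. We use a localized, smoothed translation of all tasks, together with bump functions as in Scarlett et al. (2017).

### 2.3 Multi-task Bayesian Optimization

Krause and Ong (2011), Deshmukh et al. (2017), Chowdhury and Gopalan (2021) and Sessa et al. (2023) give upper bounds through joint information gain or related spectral quantities. For a task covariance of fixed rank, the exponent of the information gain does not depend on the rank.

The closest matching bounds we know are those of Akhavan et al. (2024) for strongly concave contextual bandits. They are worst-case bounds over rewards that are Hölder continuous in the context, of order at most one, and they use neither low rank nor higher smoothness. The observation that diverse contexts can replace exploration is known from linear bandits (Bastani et al., 2021).

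## 3. The Multi-task Perturbed Greedy Algorithm

Let $\mathcal X=[0,1]^d$, and let $k_X$ be a Matérn kernel with $\nu>2$. Let $f=(f_0,\dots,f_m)$, $m\ge1$, have independent $GP(0,k_X)$ components. Fix $\eta>0$. Loadings $u^1,\dots,u^n$ are drawn independently and uniformly from $U=[-\eta,\eta]^m$ and shown to the learner. For any $\phi=(\phi_0,\dots,\phi_m)$, write

$$\phi(u,x):=\phi_0(x)+\sum_{j=1}^m u_j\phi_j(x),\qquad \phi^i:=\phi(u^i,\cdot).$$

The tasks $f^1,\dots,f^n$ then have kernel $k_X\otimes k_T$, where $k_T(i,l)=1+\langle u^i,u^l\rangle$ has rank $m+1$ once $n>m$.

In round $t$, the learner picks $x_t^1,\dots,x_t^n$ and then observes each $f^i(x_t^i)$ with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The cumulative regret is

$$R_T:=\frac1n\sum_{t=1}^T\sum_{i=1}^n\Big(\max_x f^i(x)-f^i(x_t^i)\Big).$$

We take $n=\lceil T^a\rceil$ with $a>0$ and let $T\to\infty$ with all other parameters fixed.

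Call $f$ **regular** if, for every $u\in U$:

- $f(u,\cdot)$ has a unique maximizer $x^*(u)$, which is interior and has negative definite Hessian;
- the gradients $\nabla f_1,\dots,\nabla f_m$ at $x^*(u)$ span a space of dimension $\min(m,d)$.

Let $\mathcal E$ be the event that $f$ is regular.

Our algorithm, MT-PG, combines the joint posterior mean with finite differences in the manner of Kiefer and Wolfowitz (1952). Its parameters are $h\in(0,1)$ and an integer $Q\ge1$. Put $h_q:=h^{q/Q}$ and $T_q:=\lceil Th^2/h_q^2\rceil$.

- **Phase 0.** For $T_0$ rounds, query every task at independent uniform points of $\mathcal X$.
- **Phases $q=1,\dots,Q$.** Let $\hat x^i$ maximize the posterior mean of task $i$, given all earlier data from all tasks. Query task $i$ for $T_q$ rounds at each of $\hat x^i,\hat x^i+h_qe_1,\dots,\hat x^i+h_qe_d$, projected onto $\mathcal X$.

The algorithm stops after $T$ rounds.

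## 4. Theoretical Analysis

This section states the results, and Appendix A proves them. Define

$$\kappa_1:=\frac{2\nu(1+a)}{4\nu+d},\qquad \kappa_2:=\frac{2(\nu-1)(1+a)}{2\nu+d},\qquad \kappa_3:=\frac{2(\nu-1)a}{d},$$

$$\kappa_0:=\begin{cases}\dfrac{2(\nu-1)(1+a)}{4(\nu-1)+m}, & m<d,\\[2mm] \min\{\kappa_1,\kappa_2,\kappa_3\}, & m\ge d,\end{cases}\qquad \kappa:=\min\big\{1,\max\{\tfrac12,\kappa_0\}\big\}.$$

**Theorem 1** *In the model of Section 3, for every $m\ge1$, every $\varepsilon>0$ and every algorithm, possibly randomized and dependent on $T$,*

$$\mathbb P\big(R_T\ge T^{1-\kappa-\varepsilon}\mid\mathcal E\big)\to1.$$

**Theorem 2** *In the model of Section 3, let $1\le m\le d$ and $\varepsilon>0$. There are $\kappa'$ and $Q$, depending only on $(\nu,d,m,a,\varepsilon)$, such that MT-PG with $h=T^{-\kappa'/2}$ satisfies*

$$\mathbb P\big(R_T\le T^{1-\kappa+\varepsilon}\mid\mathcal E\big)\to1.$$

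At $m=d$, the three exponents come from three separate costs. The exponent $\kappa_1$ comes from exploring to learn the differences between tasks, $\kappa_2$ from estimating a gradient with $nT$ noisy values, and $\kappa_3$ from the spacing between the $n$ optima.

For closely related tasks, regularity amounts to having an interior optimum:

**Lemma 3** *$\mathbb P(\mathcal E)>0$ for every $\eta>0$. As $\eta\to0$, $\mathbb P(\mathcal E)$ tends to the probability that the maximizer of $f_0$ is interior.*

Since $R_T\ge0$, Theorem 1 therefore also gives the unconditional bound $\mathbb E R_T\ge T^{1-\kappa-\varepsilon}$ for large $T$.

Next we compare $\kappa$ with $\kappa_{\rm IG}:=\nu(1+a)/(2\nu+d)$.

**Corollary 4** *Let $1\le m\le d$.*

1. *$\kappa>1/2$ if and only if $a>m/(4\nu-4)$.*
2. *$\sqrt{T\gamma_T/n}=T^{1-\kappa_{\rm IG}+o(1)}$, and $\kappa>\kappa_{\rm IG}$ whenever $\kappa_{\rm IG}<1$.*
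3. *If $5/2<\nu<d$, there is an open interval of $a$ on which $\kappa=1$ for $m=d$, while $\kappa<1$ for $m=d-1$.*

## 5. Examples

### 5.1 Dependence on the Rank

Take $d=5$, $\nu=7/2$ and $n=T$. The information-gain exponent is $5/12\approx0.417$ at every rank. The optimal exponents on $\mathcal E$ are smaller, and they drop at the last step.

| Rank $m+1$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Exponent $1-\kappa$ | $1/11$ | $1/6$ | $3/13$ | $2/7$ | $5/19$ |
| Decimal value | 0.091 | 0.167 | 0.231 | 0.286 | 0.263 |

### 5.2 Very Many Tasks

When $\kappa_{\rm IG}>1$, the information-gain rate falls below our lower bound. In fact, Theorem 1 of Dai et al. (2020) needs an additive correction, even on their finite domains.

Take two input points, $k_X=I$, $k_T\equiv1$, zero mean and $\sigma=1$. Then $\gamma_1\le\log(1+n)$, so their bound on $R_1$ is $O(\log n/\sqrt n)$. In the first round, at least half of the tasks query a common point $x$, chosen independently of $f$. Hence $R_1\ge\frac12(f(x')-f(x))_+$, where $x'$ is the other point. As $n\to\infty$, the stated bound fails with probability at least $1/2-o(1)$.

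The cause is their Lemma 5, which treats the observations within a round as independent given the past. We use their rate only as a benchmark.

## 6. Conclusion and Future Work

We determined the optimal regret exponent for Matérn priors with $\nu>2$ and random task loadings of rank between $2$ and $d+1$, conditionally on regularity. We have not proved an upper bound outside $\mathcal E$, or that the lower bound is tight for $m>d$. It is also open whether MT-GP-UCB itself attains the optimal exponent.

## Appendix A. Proofs

Write $M:=nT$, $p:=\min(m,d)$ and $x^{*i}:=x^*(u^i)$. Gradients are taken in $x$. Let $s:=\nu-\delta$, where $\delta>0$ is small, $s$ is not an integer, and $s-\delta>2$.

Constants in $\lesssim$ and $\asymp$ may depend on $f$ and on fixed parameters, but not on $T$, the task or the round. We write $A\ll B$ if $A\lesssim T^{-c}B$ for some $c>0$. "W.h.p." means with probability tending to one given $\mathcal E$. For this it suffices that the probability tends to one unconditionally, or conditionally on each regular $f$. All statements about posteriors refer to the unconditioned prior.

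Let $\mathcal F_t$ be generated by the loadings, the learner's random seed and the first $t$ rounds. For $\phi\in\mathcal H:=H^{m+1}$, define

$$\|\phi\|_t^2:=\|\phi\|_{\mathcal H}^2+\sigma^{-2}\sum_{\tau\le t}\sum_l\phi^l(x_\tau^l)^2,\qquad w_t^i(x):=\sup_{\|\phi\|_t\le1}|\nabla\phi^i(x)|.$$

By Section 2.1, $w_t^i(x)$ is the largest standard deviation, given $\mathcal F_t$, of a directional derivative of $f^i$ at $x$. It is nonincreasing in $t$. Since it is a supremum, we may bound it from below using a test function $\phi$ that depends on the true $f$.

**Lemma 5** *Let $f$ be regular.*

*(a) $x^*\in C^{s-1}(U)$, and $x^*(U)$ is at positive distance from $\partial\mathcal X$.*

*(b) On $U\times\mathcal X$, we have $f(u,x^*(u))-f(u,x)\asymp|x-x^*(u)|^2$ and $|\nabla f(u,x)|\lesssim|x-x^*(u)|$. The last inequality can be reversed when $|x-x^*(u)|$ is below a small constant.*

*(c) For uniform $u$, $\mathbb P(|x^*(u)-x|\le b\mid f)\lesssim b^p$ for all $x$ and $b$. If $m=d$, then $x^*(u)$ has a bounded density.*

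**Proof** Uniqueness makes $x^*$ continuous. The implicit function theorem for $\nabla f(u,x)=0$ extends $x^*$ to a neighborhood of $U$ and gives (a), with $Dx^*=-(\nabla^2f)^{-1}[\nabla f_1,\dots,\nabla f_m]$ of rank $p$. Part (b) follows from Taylor's theorem and compactness. For (c), cover $U$ by finitely many open sets, on each of which some $p$ coordinates of $x^*$ and $m-p$ coordinates of $u$ form a diffeomorphism with Jacobian bounded below. ■

### A.1 The Lower Bound

The next lemma builds a perturbation that changes a slope but nearly vanishes at the optimum of every task. Put $\lambda:=\nu-1$ if $m<d$, and $\lambda:=\nu$ otherwise.

Fix a smooth $\psi$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. By Sobolev scaling, a smooth $\chi$ supported in $B(0,2)$ satisfies

$$\|\chi((\cdot-z)/b)\|_H\lesssim b^{-\nu}\|\chi\|_{C^{\lceil\nu+d/2\rceil}}\qquad(b\le1).\tag{1}$$

**Lemma 6** *Let $f$ be regular, $u'\in U$ and $z=x^*(u')$. Let $0<\ell\le b$, with $b$ below a small constant. There is $\phi\in\mathcal H$, supported in $B(z,2b)$, such that*

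*(a) $|\nabla\phi(u',x)|\gtrsim1$ on $B(z,b)$;*

*(b) $|\phi(u,x)|\lesssim|x-x^*(u)|+\ell^{s-1}$ on $U\times\mathcal X$;*

*(c) $\|\phi\|_{\mathcal H}\lesssim b^{-\lambda}+(b/\ell)^{d/2}\ell^{-1-\delta}$.*

**Proof** If $m\ge d$, let $v$ be any unit vector. If $m<d$, take a unit vector $v$ orthogonal to $\nabla f_1(z),\dots,\nabla f_m(z)$. In that case $\nabla f(u',z)=0$ gives $\partial_vf_j(z)=0$ for all $j$, including $j=0$.

Let $K$ be smooth and supported in $B(0,1)$, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Put $\tilde f_j:=f_j*\ell^{-d}K(\cdot/\ell)$. On $B(z,2b)$, Taylor's theorem gives

$$|D^r(\tilde f_j-f_j)|\lesssim\ell^{s-r}\quad(r<s),\qquad |D^r\tilde f_j|\lesssim\ell^{s-r}\quad(r>s).$$

Define $\psi_b:=\psi((\cdot-z)/b)$ and $\phi_j:=\psi_b\,\partial_v\tilde f_j$.

On $B(z,b)$, $\partial_v\phi(u',x)=\partial_v^2\tilde f(u',x)$. For small $b$, this is close to $\partial_v^2f(u',z)$, which is negative uniformly in $u'$ and $v$. This proves (a). Part (b) follows from the case $r=1$ and Lemma 5(b).

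For (c), let $P_j$ be the Taylor polynomial of $\partial_vf_j$ at $z$ of degree $\lfloor s\rfloor-1$. The function $y\mapsto\psi(y)P_j(z+by)$ and its derivatives are $O(1)$. They are $O(b)$ when $m<d$, because then $P_j(z)=0$. By (1), $\|\psi_bP_j\|_H\lesssim b^{-\lambda}$.

On $B(z,2b)$, the remainder $E_j:=\partial_v\tilde f_j-P_j$ satisfies

$$|D^rE_j|\lesssim b^{s-1-r}\quad(r<s-1),\qquad |D^rE_j|\lesssim\ell^{s-1-r}\quad(r>s-1).$$

Leibniz's rule and $\ell\le b$ give $\|\psi_bE_j\|_{W_2^r}\lesssim b^{d/2}\ell^{s-1-r}$ for every integer $r>s-1$. Interpolating between $r=\lfloor\nu+d/2\rfloor$ and the next integer gives $\|\psi_bE_j\|_H\lesssim b^{d/2}\ell^{s-1-\nu-d/2}$, which is the second term of (c). ■

Now we prove Theorem 1.

**Proof** Put $\kappa':=\kappa+\varepsilon$, $h:=T^{-\kappa'/2}$ and $\Delta_t^i:=|x_t^i-x^{*i}|$.

*Step 1: uncertain slopes force regret.* Call a pair $(t,i)$ lucky if $|\nabla f^i(x_t^i)|<w_{t-1}^i(x_t^i)/\log T$. Given $\mathcal F_{t-1}$, some directional derivative at $x_t^i$ is Gaussian with standard deviation $w_{t-1}^i(x_t^i)$. So each pair is lucky with probability at most $1/\log T$.

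By Markov's inequality, w.h.p. at most a tenth of all pairs are lucky, and at most a tenth of the pairs with $t=1$. By Lemma 5(b), every other pair satisfies

$$\Delta_t^i\gtrsim w_{t-1}^i(x_t^i)/\log T.\tag{2}$$

A linear test function shows that $w_0^i\gtrsim1$. The first round therefore gives $R_T\gtrsim(\log T)^{-2}$, which proves the theorem when $\kappa=1$. From now on, $\kappa'>\max\{1/2,\kappa_0\}$. In particular, $Th^4\log T\ll1$.

*Step 2: low regret limits the information near most optima.* Suppose $R_T\le Th^2$, so that $\sum_{t,l}(\Delta_t^l)^2\lesssim Mh^2$. Let $b$ be a power of $T$, chosen below, with $h\ll b\ll1$. Put

$$B_i:=B(x^{*i},2b),\qquad W_i:=\sum_{t,l}\mathbf 1\{x_t^l\in B_i\}\big((\Delta_t^l)^2+h^2\big).$$

W.h.p., every point lies in $O(nb^p+\log T)$ of the balls $B_i$. This follows from Lemma 5(c), Chernoff's bound and a union bound over a grid of mesh $b$. Thus $\sum_iW_i\lesssim(nb^p+\log T)Mh^2$, and nine tenths of the tasks satisfy

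$$h^2W_i\lesssim Mb^ph^4+Th^4\log T.\tag{3}$$

It now suffices to find, for eight tenths of the tasks $i$, a function $\phi$ with

$$|\nabla\phi^i|\gtrsim1\text{ on }B(x^{*i},b),\qquad h^2\|\phi\|_T^2\ll1.\tag{4}$$

Indeed, these tasks then have $w_{t-1}^i\gg h$ on $B(x^{*i},b)$ for all $t\le T$. Nine tenths of all pairs have $\Delta_t^i\lesssim h\ll b$. So some pair that is not lucky has both $\Delta_t^i\lesssim h$ and $w_{t-1}^i(x_t^i)\gg h$. For large $T$, this contradicts (2).

*Step 3: the case $m\ge d$ with $\kappa'>\min\{\kappa_2,\kappa_3\}$.* Take $b=h^{1/(\nu-1+\delta)}$ and

$$\phi_0(x)=\psi\big((x-x^{*i})/b\big)\,(x-x^{*i})_1,\qquad\phi_1=\dots=\phi_m=0.$$

The gradient is $e_1$ on $B(x^{*i},b)$, and (1) gives $\|\phi\|_{\mathcal H}\lesssim b^{1-\nu}$. The function $\phi_0$ is $O(b)$, is $O(1)$-Lipschitz, and vanishes at $x^{*i}$ and outside $B_i$. Hence $|\phi_0(x_t^l)|\lesssim\Delta_t^l$ if $l=i$ or $x^{*l}\notin B_i$.

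Let $N_i$ count the remaining tasks $l$. Lemma 5(c) gives $\mathbb E[N_i\mid f]\lesssim nb^d$. By Markov's inequality, w.h.p. nine tenths of the tasks have $N_i\le nb^d\log T$. For those that also satisfy (3),

$$h^2\|\phi\|_T^2\lesssim h^2b^{2-2\nu}+Th^2b^2N_i+Mb^dh^4+Th^4\log T.$$

The first and last terms are $\ll1$. For small $\delta$, so are the middle two:

- If $\kappa'>\kappa_2$, both are at most $Mh^2b^{d+2}\log T\ll1$.
- If $\kappa'>\kappa_3$, then $nb^d\ll1$. So $N_i=0$ and $Mb^dh^4\lesssim Th^4$.

This proves (4) in this case.

*Step 4: the remaining cases.* Either $m<d$, or $m\ge d$ and $\kappa_1<\kappa'\le\kappa_2$. Apply Lemma 6 with $u'=u^i$, $\ell=h^{1/(s-1)}$ and $b=h^{1/(\lambda+\delta)}$. Part (b) gives $\sum_{t,l}\phi^l(x_t^l)^2\lesssim W_i$. For tasks satisfying (3),

$$h^2\|\phi\|_T^2\lesssim h^2b^{-2\lambda}+h^2(b/\ell)^d\ell^{-2-2\delta}+Mb^ph^4+Th^4\log T.$$

Again the first and last terms are $\ll1$. The middle two are powers of $T$ whose exponents are continuous in $\delta$, so it suffices to check them at $\delta=0$.

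- If $m<d$, they are $h^{2-2/(\nu-1)}$ and $Mh^{4+m/(\nu-1)}$. These are $\ll1$ because $\nu>2$ and $\kappa'>\kappa_0$.
- If $m\ge d$, they are $h^{(2\nu^2-4\nu-d)/(\nu(\nu-1))}$ and $Mh^{4+d/\nu}$. The first is $\ll1$ because $\kappa_1<\kappa_2$ is equivalent to $2\nu^2-4\nu>d$. The second is $\ll1$ because $\kappa'>\kappa_1$.

So (4) holds in every case, and w.h.p. $R_T>Th^2$. ■

### A.2 The Upper Bound

We use a standard estimate from local polynomial regression (cf. Stone, 1982).

**Lemma 7** *Let $\xi_l$ be independent, uniformly bounded random vectors of fixed dimension, with $\sum_l\mathbb P(\xi_l\ne0)\lesssim\Lambda$ and $\sum_l\mathbb E\,\xi_l\xi_l^\top\gtrsim\Lambda I$. With probability $1-O(e^{-c\Lambda})$, simultaneously for all $\theta$ and all $\omega_l,\rho\ge0$,*

$$|\langle\theta,\xi_l\rangle|\le\omega_l+\rho\ \text{ for all }l\quad\Longrightarrow\quad|\theta|\lesssim\rho+\Big(\Lambda^{-1}\sum_l\omega_l^2\Big)^{1/2}.$$

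**Proof** Apply Bernstein's inequality to the number of nonzero $\xi_l$ and to each entry of $\sum_l\xi_l\xi_l^\top$. With the stated probability, the number is $O(\Lambda)$ and the matrix is $\gtrsim\Lambda I$. Then $\Lambda|\theta|^2\lesssim\sum_l\langle\theta,\xi_l\rangle^2\lesssim\sum_l\omega_l^2+\Lambda\rho^2$. ■

Let $V(z)$ be the vector of monomials in $z$ of degree at most $\lfloor s\rfloor$. If $Z$ is bounded and has bounded density, then $\mathbb E\,V(Z)V(Z)^\top\gtrsim I$. Indeed, the volume of $\{|z|\le C:|\langle\theta,V(z)\rangle|\le r\}$ tends to zero with $r$, uniformly over unit vectors $\theta$.

Every use of Lemma 7 below has $\Lambda\gg1$, so polynomially many uses hold together w.h.p. Now we prove Theorem 2.

**Proof** Fix $0<\kappa'<\kappa$ and put $h=T^{-\kappa'/2}$. We choose $\delta$ small and then $Q$ large. Let $t_q$ be the last round of phase $q$, and put $\zeta:=n^{-(s-2)/(2s+d)}\ll1$. Phases $0,\dots,Q-1$ take $o(T)$ rounds, so they are completed.

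*Step 1: phase 0.* We show that w.h.p. every $\phi$ with $\|\phi\|_{t_0}\le1$ satisfies

$$\max_j\|\phi_j\|_\infty\lesssim(Mh^2)^{-s/(2s+d)},\qquad\max_j\|\phi_j\|_{C^2}\lesssim\zeta.\tag{5}$$

Condition on the loadings, which w.h.p. satisfy $\sum_i(1,u^i)(1,u^i)^\top\gtrsim nI$. Partition $\mathcal X$ into cubes of side $b\asymp(nT_0)^{-1/(2s+d)}$. For a cube with corner $z$, apply Lemma 7 with

$$\xi_{t,i}=\mathbf 1\{x_t^i\in\text{cube}\}\,(1,u^i)\otimes V\big((x_t^i-z)/b\big),\qquad\Lambda=nT_0b^d\asymp b^{-2s}.$$

Let $\theta$ list the Taylor coefficients of the functions $y\mapsto\phi_j(z+by)$. Since $\|\phi_j\|_{C^s}\lesssim1$, we may take $\rho\asymp b^s$ and $\omega_{t,i}=|\phi^i(x_t^i)|$, with $\sum\omega_{t,i}^2\le\sigma^2$. Hence $|\theta|\lesssim b^s$. It follows that $|D^r\phi_j|\lesssim b^{s-r}$ for $r\le2$, which gives (5).

*Step 2: slopes control the maximizers.* Let $t=t_q$ with $q<Q$, and let $\hat x^i$ maximize the posterior mean $\mu_t^i$. We show that w.h.p.

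$$|\hat x^i-x^{*i}|\lesssim w_t^i(x^{*i})\log T\quad\text{for all }i.\tag{6}$$

The functions $\mu_t^i$ have Lipschitz constants $\lesssim\mathbb E[\sum_j\|\nabla f_j\|_\infty\mid\mathcal F_t]$. This variable has a finite mean that does not depend on $T$, so it is at most $\log T$ w.h.p. By (5) and Gaussian tails, w.h.p. $|f^i-\mu_t^i|\lesssim\zeta\log T$ for all $i$ on a grid of mesh $1/T$. Thus $\max_i\|f^i-\mu_t^i\|_\infty\to0$.

By Lemma 5, $\max_i|\hat x^i-x^{*i}|\to0$. So $\hat x^i$ is interior and $\nabla\mu_t^i(\hat x^i)=0$. Lemma 5(b), Gaussian tails at the $\mathcal F_t$-measurable points $\hat x^i$, and (5) now give

$$|\hat x^i-x^{*i}|\lesssim|\nabla f^i(\hat x^i)|\le w_t^i(\hat x^i)\log T\lesssim\big(w_t^i(x^{*i})+\zeta|\hat x^i-x^{*i}|\big)\log T.$$

Since $\zeta\log T\to0$, this proves (6).

*Step 3: induction over phases.* We claim that w.h.p.

$$\max_iw_{t_q}^i(x^{*i})\le h_q/\log T\qquad(0\le q<Q).\tag{7}$$

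By (5), this holds whenever $h_q\ge\sqrt\zeta$, which includes $q=0$. Suppose $h_q<\sqrt\zeta$ and that (7) holds for $q-1$. By (6), the centers used in phase $q$ satisfy $|\hat x^l-x^{*l}|\lesssim h_{q-1}$. By Step 2, they are also at distance $o(1)$ from $x^{*l}$, so no query is projected.

Take any $\phi$ with $\|\phi\|_{t_q}\le1$. Let $\omega_l$ be the maximum of $|\phi^l|$ over the $d+1$ points at which phase $q$ queries task $l$. Then

$$\sum_l\omega_l^2\le\sigma^2/T_q\le\sigma^2h_q^2/(Th^2).$$

Finite differences and (5) give the first bound below. Taylor's theorem at $x^{*l}$ and the induction hypothesis give the second:

$$|\nabla\phi^l(x^{*l})|\lesssim\omega_l/h_q+\zeta h_{q-1},\qquad|\phi^l(x^{*l})|\lesssim\omega_l+h_{q-1}^2.\tag{8}$$

Since $h_{q-1}=h^{-1/Q}h_q$, we have $\zeta h_{q-1}\ll h_q$ for large $Q$. It remains to show that $|\nabla\phi^i(x^{*i})|\ll h_q$ for each $i$.

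*Case A: $\kappa'<1/2$.* Here $\omega_i/h_q\le\sigma/(h\sqrt T)\ll h$, so the first bound in (8) suffices.

*Case B: $1/2\le\kappa'<\kappa_0$ and $m<d$.* Take $b=h^{1/(s-1-\delta)}$, so that $b^{s-1}\ll h$. For small $\delta$, the inequality $\kappa'<\kappa_0$ gives $Mb^mh^4\gg1$. Since $Th^4\le1$, it also gives $nb^m\gg1$.

By Lemma 5(a), $F(u):=(\nabla\phi)(u,x^*(u))$ is bounded in $C^{s-1}(U)$. Condition on $f$ and $u^i$, and apply Lemma 7 with

$$\xi_l=\mathbf 1\{|u^l-u^i|\le b\}\,V\big((u^l-u^i)/b\big)\quad(l\ne i),\qquad\Lambda=nb^m.$$

Let $\theta$ represent the Taylor polynomial of degree $\lfloor s\rfloor-1$ of a component of $y\mapsto F(u^i+by)$. Its constant coefficient and the first bound in (8) give

$$|\nabla\phi^i(x^{*i})|=|F(u^i)|\lesssim b^{s-1}+\zeta h_{q-1}+(Mb^mh^2)^{-1/2}\ll h_q.$$

*Case C: $1/2\le\kappa'<\kappa_0$ and $m=d$.* Take $b=h_q^{1/(s-1-\delta)}$, which is at least $h^{1/(s-1-\delta)}$. Put $A:=\max_j\|\phi_j\|_\infty$. For small $\delta$, the inequalities $\kappa'<\kappa_1$, $\kappa'<\kappa_2$ and $\kappa'<\kappa_3$ give, respectively,

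$$A\ll h\ \text{ (by (5))},\qquad Mh^2b^{d+2}\gg1,\qquad nb^d\gg1.\tag{9}$$

If $|u^l-u^i|\le b$, then $\|\phi^i-\phi^l\|_\infty\lesssim bA$. So the second bound in (8) controls task $i$ at the optimum of task $l$:

$$|\phi^i(x^{*l})|\lesssim\omega_l+h_{q-1}^2+bA.$$

Condition on $f$ and $u^i$. The event $|u^l-u^i|\le b$ has probability $\asymp b^d$. Given this event, $(x^{*l}-x^{*i})/b$ is bounded and has bounded density, by Lemma 5(a,c). Apply Lemma 7 with

$$\xi_l=\mathbf 1\{|u^l-u^i|\le b\}\,V\big((x^{*l}-x^{*i})/b\big)\quad(l\ne i),\qquad\Lambda=nb^d.$$

Let $\theta$ represent the Taylor polynomial of degree $\lfloor s\rfloor$ of $y\mapsto\phi^i(x^{*i}+by)$. Dividing the bound on its linear coefficients by $b$ gives

$$|\nabla\phi^i(x^{*i})|\lesssim b^{s-1}+A+h_q(Mh^2b^{d+2})^{-1/2}+h_{q-1}^2/b.$$

The first three terms are $\ll h_q$, by the choice of $b$ and (9). The last equals $h^{-2/Q}h_q^{1+c}$, where $c=1-1/(s-1-\delta)>0$. Since $h_q<\sqrt\zeta$, this is also $\ll h_q$ for large $Q$. This proves (7).

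*Step 4: regret.* Since $\kappa'<1$, we have $Th^2\ge1$, and phase 0 costs $O(Th^2)$. By (6) and (7), every query in phase $q\ge1$ is within $O(h_{q-1})$ of its task's optimum. By Lemma 5(b), that phase costs $O(T_qh_{q-1}^2)=O(Th^{2-2/Q})$. Therefore, w.h.p.,

$$R_T\lesssim T^{1-\kappa'+\kappa'/Q}.$$

Taking $\kappa'$ close to $\kappa$ and $Q$ large completes the proof. ■

### A.3 Remaining Proofs

We first prove Lemma 3.

**Proof** By compactness and the implicit function theorem, the regular functions form an open subset of $C^2(\mathcal X)^{m+1}$. This set contains the function with $f_0=-\sum_r(x_r-\frac12)^2$, $f_j=x_j/(2\eta)$ for $1\le j\le p$, and all other components zero. That function lies in $\mathcal H$, and hence in the support of the prior. So $\mathbb P(\mathcal E)>0$.

Fix $g\in C^2(\mathcal X)$. For almost every $v$, the function $g+\langle v,\cdot\rangle$ has only nondegenerate interior critical points, by Sard's theorem. For almost every $v$, it also has a unique maximizer, because its maximum is convex in $v$ and each maximizer is a subgradient. By Fubini's theorem, there is a $v$ for which $f_0+\langle v,\cdot\rangle$ has both properties almost surely. Linear functions lie in $H$, so the Cameron–Martin theorem transfers both properties to $f_0$.

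At the maximizer of $f_0$, the gradients of $f_1,\dots,f_m$ are independent nondegenerate Gaussian vectors. They almost surely span a space of dimension $p$. If this maximizer is interior, the implicit function theorem and compactness make $f$ regular for all small $\eta$. Otherwise $f$ is not regular for any $\eta$. ■

We end with Corollary 4.

**Proof** (1) For $m<d$, rearrange $\kappa_0>1/2$. For $m=d$, the inequalities $\kappa_1,\kappa_2,\kappa_3>1/2$ read $4\nu a>d$, $4(\nu-1)a>d+4-2\nu$ and $4(\nu-1)a>d$. The last implies the other two.

(2) Let $G$ be the Gram matrix of $nT$ query locations under $k_X$. The joint Gram matrix is $G+\sum_{j=1}^mD_jGD_j$, with bounded diagonal matrices $D_j$. The map $A\mapsto\log\det(I+A)$ is monotone and subadditive on positive semidefinite matrices. So $\gamma_T$ is within a constant factor of the information gain of $nT$ single-task queries, which is $M^{d/(2\nu+d)+o(1)}$. This gives the first claim.

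The second claim is immediate if $\kappa_{\rm IG}<1/2$. Otherwise $a\ge d/(2\nu)$, which is equivalent to $\kappa_3\ge\kappa_2$. Since $\nu>2$, each of $\kappa_1$, $\kappa_2$ and the value of $\kappa_0$ for $m<d$ exceeds $\kappa_{\rm IG}$.

(3) At $a=1+(d-1)/(2\nu-2)$, we have $\kappa_0=1$ for $m=d-1$. At the same $a$, $\kappa_1>1$ because $d>\nu$, $\kappa_2>1$ because $\nu>5/2$, and $\kappa_3=(2\nu+d-3)/d>1$. Every slightly smaller $a$ has the stated property. ■

## References

A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

E. V. Bonilla, K. M. Chai, and C. Williams. Multi-task Gaussian process prediction. *NeurIPS*, 2008.

J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.

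S. R. Chowdhury and A. Gopalan. No-regret algorithms for multi-task Bayesian optimization. *AISTATS*, 2021.

S. Dai, J. Song, and Y. Yue. Multi-task Bayesian optimization via Gaussian process upper confidence bound. 2020.

A. A. Deshmukh, U. Dogan, and C. Scott. Multi-task learning for contextual bandits. *NeurIPS*, 2017.

S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.

D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics*, 1952.

A. Krause and C. S. Ong. Contextual Gaussian process bandit optimization. *NeurIPS*, 2011.

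C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

P. G. Sessa, P. Laforgue, N. Cesa-Bianchi, and A. Krause. Multitask learning with no regret: From improved confidence bounds to active learning. *NeurIPS*, 2023.

N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 2012.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

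A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research*, 2011.

Y. Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
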